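# A fixed string that forces monopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo, Watanabe and Yamazaki modeled a constrained Hebb rule by the monopolist game. Their main theorem states that a monopolist emerges with probability one. We prove it by exhibiting one fixed string of winners that ends the game from every position. The only probability needed is that a fixed string eventually occurs in a random sequence. The proof uses no random walk, induction, martingale, or conditioning on the history of the game. In a separate argument, we prove the bound on the expected number of steps that those authors stated as a claim, and we give the correct order of this number.

## 1. Introduction

Why should a neuron that sees all orientations equally often come to prefer one of them? The simulations of von der Malsburg [Mal73] showed that such a preference develops when Hebbian learning is combined with a fixed total synaptic weight. To explain this, Domingo, Watanabe and Yamazaki [DWY98] replaced the network by the *monopolist game*, in which players compete for a fixed amount of money. Their main theorem (Theorem 3.1 there) says that, with probability one, a single player eventually owns everything. This paper gives a simpler proof of that theorem.

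Three approaches to such statements are available. The proof in [DWY98] quotes the absorption theorem for random walks to settle the case of two players. It then appeals to an induction on the number of players, which is not written out.

The second approach is to bound the expected length of the game. Amano, Tromp, Vitányi and Watanabe [ATVW01] and Bach [Bac07] did so for versions of the monopolist game. Ross [Ros11] and Adjei, Krishnan and Mossel [AKM24] did so for the related game in which every remaining player stakes one unit. The main tools in this line of work are martingales and random walk estimates.

The third approach is the simplest that we know of, and the closest to ours. It is the folklore observation that a long winning streak ends a ruin game. A version for many players is sketched in the proof of Theorem 2.7 of [AKM24]. To carry it out, one inspects the current position, picks a player who is still solvent, and bounds the conditional probability that he wins until the end. After each failure, one restarts from the new position. The inspection is needed because a player named in advance may already be bankrupt.

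We keep the streak and remove the inspection, the conditioning and the restart. Giving *every* player a streak in turn produces a string that works in all positions at once, much like a reset word of an automaton (see, e.g., [Vol08]). The rules of the game then enter only a deterministic observation, and the probability calculation does not refer to the game at all. This is a small change to the folklore argument, and it is the only part of the proof that we claim as ours.

We also treat the speed of convergence, for which [DWY98] gave a heuristic justification. That part is not needed for the main theorem. (Its one calculation is deferred to the Appendix.) The local and semi local rules of [DWY98] are not considered here.

## 2. Constrained Hebb Rule and Monopolist Game

In von der Malsburg's model, a stimulus strengthens the synapses that it activates, and the weights are then normalized to restore their sum. In the game, a player stands for an orientation, and his money, or *weight*, stands for the synaptic strength devoted to it.

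**Monopolist Game (constrained rule)**

*Basic Rule.* There are $n\ge2$ players, each with initial weight $I>0$, and there is a constant $c>0$. The winners $x_1,x_2,\ldots$ of the successive steps are independent and uniform on $\{1,\ldots,n\}$. A player is *remaining* if his weight is positive, and *bankrupt* otherwise. When a remaining player wins, each of the $n'$ remaining players pays $c/n'$, and the winner receives $c$.

*Details.* A bankrupt player neither pays nor receives. When he wins, nothing changes, since the constrained rule keeps the total weight constant. As in Section 4 of [DWY98], a player's last payment may take him below zero. We keep this negative value for bookkeeping; recording it as zero would not affect the remaining players.

*Goal.* The game ends at the first time $T$ at which only one player remains. He is a *monopolist* if he holds at least the total initial weight.

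**Notations.** We write $w_i$ for the weight of player $i$ and $W_0=nI$ for the total initial weight. Our $c$ is the $c_{\rm inc}$ of [DWY98]. Neither $I$ nor $c$ has to be an integer. The string consisting of $L$ copies of $i$ is written $i^L$.

The weights always sum to $W_0$. So some player always remains, and a sole remaining player holds at least $W_0$. Thus a monopolist emerges exactly when $T<\infty$.

## 3. Emergence of a Monopolist

A long streak by a remaining player ruins all his rivals. We do not know who will remain, so we wait for a streak by each player, one after another.

**Theorem 3.1** ([DWY98]). *For all $n\ge 2$, $I>0$ and $c>0$, the constrained rule produces a monopolist after finitely many steps with probability one.*

**Proof.** The weights sum to $W_0$ and never fall below $-c$, so none exceeds $B=W_0+nc$. Put $L=\lceil nB/c\rceil$ and

$$u=1^L\,2^L\cdots n^L .$$

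The game cannot outlast an occurrence of $u$ in the sequence of winners. Indeed, suppose that two players $i\ne j$ remain after it, and hence throughout it. During the part $i^L$, player $j$ receives nothing and pays at least $Lc/n\ge B$. This makes him bankrupt, a contradiction.

Now cut $x_1x_2\cdots$ into blocks of length $nL$. The blocks are independent, and each equals $u$ with probability $n^{-nL}$. Therefore

$$\Pr\{T>mnL\}\le\bigl(1-n^{-nL}\bigr)^m\longrightarrow0\qquad(m\to\infty).\qquad\square$$

The proof shows the role of the constraint: it bounds the weights, and it makes one player's win a loss for all the others. Fairness plays no role. The initial weights may be any positive numbers. Player $i$ may also win with any fixed probability $p_i>0$, in which case $n^{-nL}$ becomes $(p_1\cdots p_n)^L$.

The treatment of the last payment does not matter either. Suppose that a player pays only what he has, and that the winner collects what was paid. The weights then lie in $[0,W_0]$, and the player $j$ in the proof, who is assumed to remain, still pays in full. So the same proof applies.

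## 4. Efficiency Analysis

The proof above shows that $\mathrm E[T]$ is finite, but the bound it gives is very large. It was claimed in [DWY98], without a rigorous proof, that $\mathrm E[T]=O(n^2(W_0/c)^2)$. We prove this using the sum of cubes

$$Q=\sum_{i=1}^n w_i^3 .$$

This potential is used in [AKM24, Lemma 3.3] for the game with unit stakes. It suits the present game particularly well: when $I\ge c$, its drift has the same order however many players remain, so one calculation gives both an upper and a lower bound. For earlier bounds on the duration, see [ATVW01, Bac07]. We have not compared our estimates with the full texts of those two papers, and we claim no priority for them.

**Lemma 4.1.** *If $k\ge2$ players remain and their total weight is $S$, then the expected increase of $Q$ in the next step is*

$$\frac{c^2}{n}\Bigl(1-\frac1k\Bigr)\bigl(3S+c(k-2)\bigr).$$

**Theorem 4.2.** *For all $n\ge2$, $I>0$ and $c>0$,*

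$$\mathrm E[T]\le\frac{2n\,(W_0+c\ln n)^3}{3c^2W_0}.$$

*If $I\ge c$, then*

$$\frac n8\Bigl(\frac{W_0}{c}\Bigr)^2\le \mathrm E[T]\le\frac{9n}{4}\Bigl(\frac{W_0}{c}\Bigr)^2 .$$

**Proof.** Order the bankrupt players by their time of bankruptcy, breaking ties arbitrarily. At least $n-m+1$ players remain just before the $m$th of them makes his last payment, so his debt is less than $c/(n-m+1)$. The total debt is therefore at most $c(1/2+\cdots+1/n)\le c\ln n$. Putting $M=W_0+c\ln n$, we have $W_0\le S\le M$ at all times.

By Lemma 4.1, while the game lasts, the expected increase of $Q$ per step lies between

$$a=\frac{3c^2W_0}{2n}\qquad\text{and}\qquad b=\frac{c^2(3M+nc)}{n}.$$

Let $Q_t$ be the value of $Q$ after $\min(t,T)$ steps. Summing over the first $t$ steps gives

$$a\,\mathrm E[\min(t,T)]\le \mathrm E[Q_t]-Q_0\le b\,\mathrm E[\min(t,T)].$$

The $Q_t$ are uniformly bounded, and $T<\infty$ almost surely by Theorem 3.1. Letting $t\to\infty$, we obtain

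$$a\,\mathrm E[T]\le \mathrm E[Q_T]-Q_0\le b\,\mathrm E[T].$$

Since $Q_T\le M^3$ and $Q_0>0$, we get $\mathrm E[T]\le M^3/a$, which is the first assertion.

Now let $I\ge c$. Then $nc\le W_0$, and $\ln n\le n/2$ gives $M\le 3W_0/2$. The upper bound follows, and we also have $b\le 11c^2W_0/(2n)$. If $d$ is the total debt at the end of the game, then $Q_T\ge(W_0+d)^3-d^3\ge W_0^3$. Moreover $Q_0=W_0^3/n^2\le W_0^3/4$. Hence

$$\mathrm E[T]\ge\frac{3W_0^3}{4b}\ge\frac{3n}{22}\Bigl(\frac{W_0}{c}\Bigr)^2\ge\frac n8\Bigl(\frac{W_0}{c}\Bigr)^2.\qquad\square$$

If $W_0\le c$, the game ends at the first step. In every other case, the first bound is at most $\frac23\,n(1+\ln n)^3(W_0/c)^2$, which proves the claim of [DWY98]. For $I\ge c$, the true order is smaller than the claimed bound by a factor of $n$.

## Appendix

*Section 4*

**Lemma 4.1.** *If $k\ge2$ players remain and their total weight is $S$, then the expected increase of $Q$ in the next step is $\frac{c^2}{n}\bigl(1-\frac1k\bigr)\bigl(3S+c(k-2)\bigr)$.*

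**Proof.** Let $\delta$ be the change in the weight $w$ of a remaining player. It equals $c(k-1)/k$ with probability $1/n$, equals $-c/k$ with probability $(k-1)/n$, and is zero otherwise. Thus

$$\mathrm E[\delta]=0,\qquad \mathrm E[\delta^2]=\frac{c^2(k-1)}{nk},\qquad \mathrm E[\delta^3]=\frac{c^3(k-1)(k-2)}{nk^2},$$

and so $\mathrm E[(w+\delta)^3-w^3]=3w\,\mathrm E[\delta^2]+\mathrm E[\delta^3]$. The weights of bankrupt players do not change. Summing over the $k$ remaining players gives $3S\,\mathrm E[\delta^2]+k\,\mathrm E[\delta^3]$, which is the stated expression. $\square$
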